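# Asymptotic normality of Hestenes-based estimators of regression jumps: a fixed kernel approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of asymptotic normality for the generalized reflection estimator of Xie (2018), at a fixed interior point and at the threshold of a regression discontinuity design. The hypotheses are those of that paper: independent and identically distributed data, a symmetric kernel with four moments, bounded fourth derivatives, a positive density at the point, and homoskedastic errors with a bounded conditional moment of order above two. Up to a small remainder, the numerator of the estimator is an average formed with one fixed kernel, whose low-order moments equal those of the original kernel. One application of Liapounov's theorem then suffices. The proof also corrects the original statement. Discarding the bias remainder requires a bandwidth condition, and the variance at the threshold has an additional term unless the regression vanishes there. Using the same fixed kernel in the denominator removes this term.

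**Keywords:** regression discontinuity designs; Hestenes' extension; boundary kernels; asymptotic normality.

**JEL codes:** C13, C14.
**AMS codes:** 62G08, 62G20.

## 1 Introduction

Regression discontinuity (RD) designs identify a treatment effect through the jump of a regression at a known threshold (Hahn et al., 2001; Imbens and Lemieux, 2008). Two regressions must therefore be estimated at an endpoint of their domains. There, the Nadaraya-Watson (NW) estimator with bandwidth $h$ generally has bias of order $h$ rather than $h^2$. The usual remedy is local polynomial fitting (Fan and Gijbels, 1992; Porter, 2003). Xie (2018), adapting a density estimator of Mynbaev and Martins-Filho (2019), instead adds rescaled reflections of the data to the NW numerator, with weights taken from Hestenes (1941). The main result of that paper, its Theorem 5, asserts asymptotic normality of this estimator at the threshold and at interior points.

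Xie's proof rests on three earlier theorems and two lemmas. The product of the regression and the density is extended smoothly across the threshold. The variance of the numerator and its covariance with the denominator are computed case by case. The ratio is then expanded to second order, and the expectation of the remainder is controlled through negative moments of the denominator.

In this paper we avoid all of these steps. We observe that the Hestenes equations say exactly what is needed for a certain one-sided kernel $L$ to have the same low-order moments as the original kernel $K$. A single tail estimate replaces the numerator by an average formed with $L$ at the threshold, and with $K$ at an interior point. After subtracting the centering constant times the denominator, we are left with one sum of independent variables. Its variance is the limit of one integral.

The original theorem is not correct as printed, so we prove the correct statement under the same hypotheses (Assumptions 1 and 2 below). For the regression $m^+$ to the right of the threshold $0$, we obtain a stochastic expansion whenever $h\to0$ and $nh\to\infty$. Its limiting variance is Xie's at interior points, and at the threshold if $m^+(0)=0$. If $m^+(0)\ne0$, it is strictly larger at the threshold. Xie's variance is correct in every case for the estimator that also uses $L$ in its denominator, and the same proof covers that estimator.

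The ingredients are classical. Boundary kernels defined by moment conditions go back to Gasser and Müller (1979). Combining several bandwidths to cancel boundary bias is due to Rice (1984), and belongs to the generalized jackknife methods studied by Jones (1993). Centering the numerator before applying a central limit theorem is the standard treatment of the NW estimator (see Li and Racine, 2007). Our contribution is the reduction of Xie's estimator to that setting, and the resulting correction. Martins-Filho et al. (2022) and Martins-Filho and Yao (2023) also study Hestenes-based jump estimators. We know these two papers only through their abstracts. Our comparisons therefore refer to Xie (2018), and we claim no priority over them for the correction or for the modified denominator.

Section 2 contains the proof and compares the result with the original statement. Section 3 treats the jump, and section 4 concludes. The Appendix contains an elementary lemma and a result on unconditional bias that the main proof does not use.

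## 2 The Hestenes-based regression estimator

Let $\{(Y_i,X_i)\}_{i=1}^n$ be independent copies of $(Y,X)$, where $X$ has density $f$ on $\mathbb R$. Write $m^+(t)=E(Y|X=t)$ for $t\ge0$, and $d_i=I_{\{X_i\ge0\}}$. The letter $C$ denotes finite constants that do not depend on $n$. Integrals without limits are over $\mathbb R$.

**Assumption 1.** *$K$ is bounded and symmetric, $\int K(u)du=1$ and $\int u^4|K(u)|du<\infty$.*

**Assumption 2.** *(a) The functions $f$ on $\mathbb R$ and $m^+$ on $[0,\infty)$ are four times differentiable, with bounded fourth derivatives. (b) For some $\delta>0$ and all $t\ge0$, $V(Y|X=t)=\sigma^2$ and $E(|Y-m^+(t)|^{2+\delta}|X=t)\le C$.*

These are the hypotheses of Xie's Theorem 5, with (b) stated as it is used in the proof of that theorem. Derivatives of $m^+$ at $0$ are taken from the right. The kernel may take negative values, and $m^+$ may be unbounded. Assumption 2 implies that $f$ is bounded (Lemma 1 in the Appendix) and, by Taylor's theorem, that

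$$E(|Y|\,|X=t)\le C(1+t)^4,\qquad t\ge0. \tag{1}$$

We write $\kappa_p=\int u^pK(u)du$, so that $\kappa_0=1$ and $\kappa_1=\kappa_3=0$.

Choose an integer $s\ge0$ and distinct positive numbers $w_1,\dots,w_{s+1}$. Let $k_1,\dots,k_{s+1}$ solve the Vandermonde system

$$\sum_{j=1}^{s+1}k_j(-w_j)^p=1,\qquad p=0,\dots,s, \tag{2}$$

and put $k_0=w_0=-1$. Fix $x\ge0$ and a nonstochastic bandwidth $h=h_n>0$. Define

$$U_i=\frac{X_i-x}{h},\qquad V_{ij}=\frac{X_i/w_j+x}{h},$$

$$\hat g(x)=\frac1{nh}\sum_{i=1}^n\sum_{j=0}^{s+1}\frac{k_j}{w_j}K(V_{ij})Y_id_i,\qquad \hat f_M(x)=\frac1{nh}\sum_{i=1}^nM(U_i),$$

where $M$ is a kernel. Set $\hat m_M^+(x)=\hat g(x)/\hat f_M(x)$, with the value $0$ if the denominator vanishes. Xie's feasible estimator is $\hat m_H^+(x)=\hat m_K^+(x)$.

### 2.1 The numerator as a fixed kernel average

Define a kernel $L$ and an integer $r$ by

$$\begin{aligned}
&L(u)=K(u), && r=4, &&\text{if }x>0,\\
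&L(u)=I_{\{u\ge0\}}\sum_{j=0}^{s+1}\frac{k_j}{w_j}K\!\left(\frac u{w_j}\right), && r=\min\{s+1,4\}, &&\text{if }x=0.
\end{aligned}$$

The kernel $L$ does not depend on $n$. It is bounded, and $\int u^4|L(u)|du<\infty$. Moreover,

$$\int u^pL(u)du=\kappa_p,\qquad 0\le p<r. \tag{3}$$

This is trivial for $x>0$. For $x=0$, rescaling each term and using (2) gives

$$\int u^pL(u)du=\Big(1+\sum_{j=1}^{s+1}k_jw_j^p\Big)\int_0^\infty u^pK(u)du=\big(1+(-1)^p\big)\int_0^\infty u^pK(u)du=\kappa_p .$$

The proof makes no other use of (2).

Let $Y_i^*=Y_iI_{\{0\le X_i\le x+1\}}$ and $m^*(t)=E(Y_i^*|X_i=t)$. Thus $m^*$ equals $m^+$ on $[0,x+1]$ and vanishes elsewhere.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $h\to0$. Then*

$$\hat g(x)=\frac1{nh}\sum_{i=1}^nL(U_i)Y_i^*+\rho_n,\qquad E|\rho_n|=O(h^4). \tag{4}$$

*In addition, if $(M,q)$ is $(K,f)$, $(L,f)$ or $(L,m^*f)$, then*

$$\int M(u)q(x+hu)du=q(x)+\frac{\kappa_2}2q^{(2)}(x)h^2+O(h^r). \tag{5}$$

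*Proof.* The remainder $\rho_n$ consists of the terms of $\hat g(x)$ with $X_i>x+1$ and, when $x>0$, all terms with $j\ge1$. In either case $X_i$ lies in a closed half-line on which the nonconstant affine function $t\mapsto t/w_j+x$ has no zero. Hence, in every such term,

$$1+X_i\le C|X_i/w_j+x|=Ch|V_{ij}|.$$

The density of $V_{ij}$ is at most $|w_j|h\sup f$. By (1),

$$E|\rho_n|\le\frac Ch\sum_{j=0}^{s+1}E\big(h^4V_{1j}^4|K(V_{1j})|\big)\le Ch^4\int v^4|K(v)|dv .$$

For (5), note that

$$\Big|q(x+t)-\sum_{p=0}^3\frac{q^{(p)}(x)}{p!}t^p\Big|\le Ct^4 .$$

This follows from Taylor's theorem for small $|t|$, and from the boundedness of $q$ for all other $t$. When $x=0$ and $M=L$, we claim and need it only for $t\ge0$. Put $t=hu$ and integrate against $M(u)$. By (3), the moments of $M$ of order $p<r$ equal $\kappa_p$. Replacing the remaining moments by $\kappa_p$ changes the result by $O(h^r)$. □

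### 2.2 Asymptotic normality of the feasible estimator

We use Liapounov's theorem in the following form (Billingsley, 1995, Theorem 27.3). Suppose that, for each $n$, the variables $\zeta_{n1},\dots,\zeta_{nn}$ are independent and identically distributed with mean zero. If $nE\zeta_{n1}^2\to v$ and $nE|\zeta_{n1}|^{2+\delta}\to0$, then $\sum_i\zeta_{ni}\xrightarrow{d}N(0,v)$. The case $v=0$ is Chebyshev's inequality.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $x\ge0$, $f(x)>0$, $h\to0$ and $nh\to\infty$. For $M=K$ or $M=L$, put*

$$B^+(x)=\kappa_2\left[\frac12m^{+(2)}(x)+\frac{m^{+(1)}(x)f^{(1)}(x)}{f(x)}\right],$$

$$v_M(x)=\frac1{f(x)}\left[\sigma^2\int L^2(u)du+m^+(x)^2\int\big(L(u)-M(u)\big)^2du\right].$$

*Then*

$$\hat m_M^+(x)-m^+(x)-B^+(x)h^2=\frac{\xi_n}{\sqrt{nh}}+O_p(h^r),\qquad \xi_n\xrightarrow{d}N(0,v_M(x)). \tag{6}$$

*In particular, if $nh^{2r+1}\to0$, then*

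$$\sqrt{nh}\,\big(\hat m_M^+(x)-m^+(x)-B^+(x)h^2\big)\xrightarrow{d}N(0,v_M(x)).$$

*Proof.* Put

$$\theta=m^+(x)+B^+(x)h^2,\qquad Z_i=L(U_i)Y_i^*-\theta M(U_i),\qquad S_n=\frac1{nh}\sum_{i=1}^n(Z_i-EZ_i).$$

By (4), whenever $\hat f_M(x)\ne0$,

$$\hat m_M^+(x)-\theta=\frac{S_n+h^{-1}EZ_1+\rho_n}{\hat f_M(x)}. \tag{7}$$

*The denominator.* Its mean tends to $f(x)$ by (5), and its variance is at most $(nh)^{-1}\sup f\int M^2$. Hence $\hat f_M(x)\xrightarrow{p}f(x)>0$.

*The mean.* Apply (5) to both terms of $Z_1$. With all functions evaluated at $x$,

$$h^{-1}EZ_1=m^+f+\frac{\kappa_2}2(m^+f)^{(2)}h^2-(m^++B^+h^2)\Big(f+\frac{\kappa_2}2f^{(2)}h^2\Big)+O(h^r)=O(h^r),$$

because the definition of $B^+$ makes the terms in $h^2$ cancel.

*The sum $S_n$.* The functions $L$ and $M$, the sequence $\theta$ and the conditional moment $E(|Y_1^*|^{2+\delta}|X_1)$ are all bounded. Therefore

$$E(|Z_1|^p|U_1=u)\le C\big(|L(u)|+|M(u)|\big),\qquad p=2,\ 2+\delta. \tag{8}$$

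If $L(u)\ne0$, then $x+hu\in[0,x+1]$ for all small $h$. Adding the conditional variance and the squared conditional mean, we get for every $u$

$$E(Z_1^2|U_1=u)\to\sigma^2L^2(u)+m^+(x)^2\big(L(u)-M(u)\big)^2. \tag{9}$$

The density of $U_1$ is $hf(x+hu)$. So (8), (9) and dominated convergence give

$$h^{-1}EZ_1^2\to f(x)^2v_M(x),\qquad E|Z_1|^{2+\delta}=O(h).$$

Take $\zeta_{ni}=(Z_i-EZ_i)/\sqrt{nh}$. Since $EZ_1=O(h)$, we have $nE\zeta_{n1}^2\to f(x)^2v_M(x)$ and $nE|\zeta_{n1}|^{2+\delta}=O((nh)^{-\delta/2})$. Liapounov's theorem gives $\sqrt{nh}\,S_n\xrightarrow{d}N(0,f(x)^2v_M(x))$.

Now (6) follows from (7), (4) and Slutsky's theorem, with $\xi_n=\sqrt{nh}\,S_n/\hat f_M(x)$. □

### 2.3 A comparison with the original statement

In our notation, Theorem 5 of Xie (2018) asserts that the centered and scaled estimator $\hat m_H^+(x)$ has the limit

$$N\Big(0,\ \frac{\sigma^2}{f(x)}\int L^2(u)du\Big). \tag{10}$$

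Theorem 2 differs from that statement in three respects.

First, the printed centering places $\kappa_2$ on only one of the two terms of $B^+(x)$. This is a misprint, since Xie's Theorem 3 has our $B^+(x)$.

Second, the printed statement has no condition that makes the bias remainder negligible, although the last display of its proof retains a remainder $O_p(h^4+(nh)^{-1})$. Expansion (6) gives a remainder $O_p(h^4)$ for every $s$ if $x>0$, and for $s\ge3$ if $x=0$. This includes $s=4$, the order that matches the assumed smoothness.

The condition $nh^{2r+1}\to0$ cannot be omitted. Let $K$ be uniform on $[-1,1]$, let $f$ be constant near $x$, and let $m^+(t)=(t-x)^r$. Then $\rho_n=0$ for small $h$.

- If $x>0$, then $h^{-1}EZ_1=f(x)\kappa_4h^4$, with $\kappa_4>0$.
- If $x=0$ and $s\le2$, then $h^{-1}EZ_1=f(0)\big(\int u^rL(u)du-\kappa_r\big)h^r$. The coefficient is nonzero because (2) fails for $p=s+1$. Otherwise the polynomial $P(z)=\prod_{j=1}^{s+1}(z+w_j)$ would satisfy $0=\sum_{j\ge1} k_jP(-w_j)=P(1)>0$.

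In both cases (7) shows that the scaled estimator is shifted by a term of exact order $\sqrt{nh^{2r+1}}$.

Third, the variance at the threshold is different.

**Corollary 1.** *Under the assumptions of Theorem 2, including $nh^{2r+1}\to0$, the limit for $\hat m_H^+(x)$ is (10) if and only if $x>0$ or $m^+(0)=0$. The limit for $\hat m_L^+(x)$ is (10) for every $x\ge0$.*

*Proof.* The second term of $v_M(x)$ vanishes if $M=L$, which includes $M=K$ when $x>0$. If $x=0$, then $L=0$ on $(-\infty,0)$. Hence $\int(L-K)^2\ge\frac12\int K^2>0$. □

The original proof establishes normality of $\hat g(x)-E(\hat g(x)|X_1,\dots,X_n)$. It then treats the conditional mean of $\hat m_H^+(x)$ as if it were nonrandom. At the threshold, however, numerator and denominator use different kernels, and their fluctuations do not cancel.

**Remark 1.** The additional term can be checked directly. Take $m^+\equiv a$, $s=0$, $w_1=1$ and $K$ uniform on $[-1,1]$. Let $N$ count the $X_i$ in $[-h,h]$, and let $N_+$ count those in $[0,h]$. For $N>0$, the conditional mean of $\hat m_H^+(0)$ given the regressors is $2aN_+/N$. This is a multiple of a binomial proportion, with asymptotic variance $a^2/(2nhf(0))$. Since $\int(L-K)^2=1/2$ here, it matches the second term of $v_K(0)/(nh)$.

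## 3 Estimators for the jump

Let $x=0$ and write $m^-(t)=E(Y|X=t)$ for $t<0$, extended to $0$ by continuity. Let $\hat m_M^-(0)$ be the estimator $\hat m_M^+(0)$ computed from $\{(Y_i,-X_i)\}_{i=1}^n$. The jump $J=m^+(0)-m^-(0)$ is estimated by

$$\hat J_M=\hat m_M^+(0)-\hat m_M^-(0).$$

For $M=K$, this is almost surely Xie's estimator. Define $B^-(0)$ like $B^+(0)$, with $m^-$ in place of $m^+$. Reflection changes the sign of both first derivatives, so $B^-(0)$ is the bias constant for the reflected sample.

**Theorem 3.** *Suppose that Assumption 1 holds, and that Assumption 2 holds for both $(Y,X)$ and $(Y,-X)$ with the same $\sigma^2$. Let $f(0)>0$, $h\to0$ and $nh\to\infty$. For $M=K$ or $M=L$, put $D=L-M$. Then*

$$\hat J_M-J-\big(B^+(0)-B^-(0)\big)h^2=\frac{\eta_n}{\sqrt{nh}}+O_p(h^r),\qquad \eta_n\xrightarrow{d}N(0,\tau_M^2),$$

*where $r=\min\{s+1,4\}$ and*

$$\tau_M^2=\frac1{f(0)}\left[2\sigma^2\int L^2(u)du+\int\big(m^+(0)D(u)-m^-(0)D(-u)\big)^2du\right].$$

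*Proof.* Let $\theta^\pm$, $Z_i^\pm$ and $S_n^\pm$ be the quantities in the proof of Theorem 2 for the original and the reflected sample. That proof gives

$$\hat m_M^\pm(0)-\theta^\pm=\frac{S_n^\pm}{f(0)}+o_p((nh)^{-1/2})+O_p(h^r).$$

Put $Z_i=Z_i^+-Z_i^-$ and $U_i=X_i/h$. Then $EZ_1=O(h)$, and (8) holds with the bound $C(|L(u)|+|L(-u)|+|K(u)|)$. For $u\ne0$, at most one of $L(u)$ and $L(-u)$ is nonzero. So (9) becomes

$$E(Z_1^2|U_1=u)\to\sigma^2\big(L^2(u)+L^2(-u)\big)+\big(m^+(0)D(u)-m^-(0)D(-u)\big)^2 .$$

As before, dominated convergence and Liapounov's theorem give $\sqrt{nh}\,(S_n^+-S_n^-)\xrightarrow{d}N(0,f(0)^2\tau_M^2)$. □

Doubling the variance in (10), as in section 3 of Xie (2018), gives only the first term of $\tau_M^2$. This is correct for $M=L$. For $M=K$, (3) gives

$$\int_0^\infty\big(m^+(0)D(u)-m^-(0)D(-u)\big)du=\frac{m^+(0)+m^-(0)}2 .$$

The second term of $\tau_K^2$ is therefore positive whenever $m^+(0)+m^-(0)\ne0$.

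## 4 Conclusions

Under Assumptions 1 and 2, the limit theory of the Hestenes-based estimator at a fixed point of positive density follows from one moment identity, one tail estimate and Liapounov's theorem. The same argument gives the limit for the jump.

The asymptotic variance of the original estimator at the threshold depends on the level of the regression, so confidence intervals based on (10) undercover when that level is not zero. Using $L$ in the denominator preserves the bias constant and makes (10) valid. Our results are pointwise and concern nonstochastic bandwidths. Data-driven bandwidths would need a separate argument.

## A Supporting results

**Lemma 1.** *A probability density $f$ on $\mathbb R$ with a bounded fourth derivative is bounded.*

*Proof.* Fourth differences annihilate cubic polynomials. By Taylor's theorem, for all $t$ and all $v\in[0,1]$,

$$\Big|\sum_{j=0}^4(-1)^j\binom4jf(t+jv)\Big|\le C.$$

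Integrate over $v$. Since $\int_0^1f(t+jv)dv\le1$ for $j\ge1$, we obtain $f(t)\le C+15$. □

Xie's proof passes through an expansion of $E(\hat m_H^+(x))$, which is Theorem 3 of that paper. We have not needed it, and this expectation need not exist (Remark 2). A valid version follows quickly from (7). For related work on moments of such ratios, see Ziegler (2001) and Doukhan and Lang (2009).

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold, $x\ge0$, $f(x)>0$, $h\to0$ and $nh\to\infty$. Let $G=\{\hat f_K(x)\ge f(x)/2\}$. Then $P(G^c)=O((nh)^{-1})$ and*

$$E\big(\hat m_H^+(x)I_G\big)=m^+(x)+B^+(x)h^2+O\big(h^r+(nh)^{-1}\big).$$

*The indicator may be removed if, in addition, $m^+$ is bounded, $K$ is nonincreasing on $[0,\infty)$ and all $w_j\le1$.*

*Proof.* Write $\hat f=\hat f_K(x)$ and $b=E\hat f$. For large $n$ we have $b\ge3f(x)/4$, so $|\hat f-b|\ge f(x)/4$ on $G^c$. Chebyshev's inequality gives the bound on $P(G^c)$.

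Considering $G$ and $G^c$ separately, we also have $|I_G/\hat f-1/b|\le C|\hat f-b|$. Since $ES_n=0$,

$$\big|E(S_nI_G/\hat f)\big|\le C\big(ES_n^2\;V(\hat f)\big)^{1/2}=O((nh)^{-1}).$$

On $G$, the other terms of (7) contribute $O(h^r)$ to the expectation. This proves the expansion.

Under the additional conditions, $0\le K(V_{ij})\le K(U_i)$ whenever $X_i\ge0$. Hence $E(|\hat m_H^+(x)|\,|X_1,\dots,X_n)\le C$, and $G^c$ contributes $O((nh)^{-1})$. □

**Remark 2.** The indicator cannot be removed in general. Take $x=0$, $K$ Gaussian, $f$ standard Cauchy, $m^+\equiv1$, $s\ge1$ and $w_j=j$. Lagrange's interpolation formula gives

$$k_{s+1}=\prod_{l=1}^{s}\frac{1+w_l}{w_l-w_{s+1}}\ne0.$$

So for large $u$, $L(u)$ has constant sign and $|L(u)|\ge e^uK(u)$. For large $t$, on the event $\{\min_iX_i>t\}$, the conditional mean of $\hat m_H^+(0)$ is therefore at least $e^{t/h}$ in absolute value. The probability of this event is asymptotic to $(\pi t)^{-n}$ as $t\to\infty$. Hence $E|\hat m_H^+(0)|=\infty$ for every $n$ and $h$.
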